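# MINIMAX ADAPTIVE SPECTRAL ESTIMATION WHEN MOST SIGNALS CONTAIN ARTIFACTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary Gaussian process is recorded $M$ times, each time for $T$ steps. Only $K$ recordings are clean. The others contain additive artifacts of arbitrary shape and size, and neither $K$ nor the clean set is known. We show that this problem has no breakdown point. Any collection of spectral estimators can be aggregated so as to match, with leading constant one, the best of them applied to the clean recordings. The price of not knowing these recordings is of order $\log(eM/K)/T$. For spectra of smoothness $\alpha>0$ and all $1\le K\le M/2$, the minimax squared risk is of order
$$(KT)^{-2\alpha/(2\alpha+1)}+T^{-2\alpha}+\min\{1,\ \log(eM/K)/T\},$$
and one estimator attains it for all $\alpha$ and $K$. The rate is attainable in polynomial time whenever a fixed fraction of the recordings is clean. When $K=o(\sqrt M)$ and $\alpha>1/4$, the bipartite planted clique conjecture imposes an additional term $T^{-4\alpha/(4\alpha+1)}$, up to subpolynomial factors, on polynomial time estimators. A simple artifact rejection rule reaches this barrier.

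Aggregation; Artifacts; Breakdown point; Computational barrier; Minimax estimation; Periodogram; Spectrum.

## 1. Introduction

Suppose that several independent recordings of one random process are available and that we wish to estimate its spectrum. In electroencephalography, such recordings are routinely disturbed by eye blinks, electrode movements, and cardiac or respiratory activity. Discarding too many of them wastes data, while keeping one with a large artifact can ruin an average. This article determines how accurately the spectrum can be estimated when the clean recordings are unknown and may be a very small minority.

The question comes from Bunea, Ombao and Auguste (2006), who proposed least squares aggregation of the individual estimates as a protection against artifacts. They proved that their aggregate attains the single-signal rate $T^{-2\alpha/(2\alpha+1)}$, for fixed $M$, if two of its inputs do. Their theory assumes that all $M$ log periodograms follow the same regression model. Contaminated recordings appear only in their simulations, where the contamination raises the periodogram near its peaks. The direction of this perturbation is the key to what follows: an artifact that is independent of the signal can only add power, on average.

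We use the following framework. Let $S^{(1)},\dots,S^{(M)}\in\mathbb R^T$ be independent stretches of a centered stationary Gaussian process with auto-covariance $\gamma$ and spectrum $g(\nu)=\sum_k\gamma(k)e^{-2\pi ik\nu}$, $\nu\in[0,1]$. We assume that $1/B\le g\le B$ for a known $B>1$, and that $T\ge5$. We observe
$$X^{(m)}=S^{(m)}+b_mW^{(m)},\qquad b_m\in\{0,1\},\quad m=1,\dots,M. \tag{1.1}$$
There are two assumptions on the artifacts.

- The array of waveforms $W=(W^{(1)},\dots,W^{(M)})$ is independent of the signals.
- Given $W$, the pairs $(S^{(m)},b_m)$ are independent across $m$.

The waveforms may be deterministic, nonstationary, heavy tailed or mutually dependent. The occurrence $b_m$ of an artifact may be triggered by the signal itself. The clean set is $G=\{m:b_m=0\}$. Since it may be random, we measure risks by
$$E_K[\,\cdot\,]=E[\,\cdot\;\mathbf 1\{|G|\ge K\}].$$
This is the ordinary expectation when $G$ is nonrandom and has at least $K$ elements. We work with the exact law of (1.1), with no regression approximation.

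If contaminated recordings can be replaced by arbitrary vectors, as in Huber (1964) or the batch model of Qiao and Valiant (2018), then $g$ is not identifiable for $K\le M/2$. One can then only return a list of candidates; see Charikar, Steinhardt and Valiant (2017). Additive contamination of a location parameter is studied by Kotekal and Gao (2024) and Diakonikolas, Iakovidis, Kane and Liu (2026). A location can be shifted either way, so a clean majority is still needed there.

The closest work is Carpentier, Delattre, Roquain and Verzelen (2021). They showed that a *scalar* Gaussian location remains estimable when a majority of the observations are shifted upwards, and found its minimax rates. We borrow from them the use of corrected lower order statistics, and a moment matching argument. Here the unknown is a function, the noise law depends on it, and the procedure must adapt to $K$ and $\alpha$ together. The problem also acquires a computational barrier that has no scalar counterpart. Aggregation of spectral estimators from uncontaminated data is treated by Chang and Politis (2014) and Butucea, Delmas, Dutfoy and Fischer (2017). We know of no earlier minimax result for a spectrum under majority contamination.

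Section 2.1 describes the procedure. Section 2.2 gives an oracle inequality for arbitrary estimators, and Section 2.3 gives the minimax rate. Section 3 concerns polynomial time estimation, and Section 4 concludes. The longer proofs are in the Appendix.

## 2. Aggregation in the presence of artifacts

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2[0,1]$. The periodogram of $x\in\mathbb R^n$ is $I_x(\nu)=n^{-1}|\sum_sx_se^{-2\pi i\nu s}|^2$. For $n$ consecutive values of a signal its expectation is the Fejér mean $g_n$, and we put
$$\beta_n=\|g_n-g\|^2=\sum_k\min(1,k^2/n^2)\,\gamma(k)^2,\qquad \ell(j)=\log(eM/j).$$

### 2.1. An aggregation algorithm

The basic step takes functions $h_1,\dots,h_N$ with values in $[1/B,B]$ and a validation block of $n$ consecutive times. Let $I_m$ be the periodogram of $X^{(m)}$ on that block, and set
$$t=\frac{n}{32B^2},\qquad \operatorname{pen}(j)=\frac1t\Big\{\log\frac{4eM}{j}+\frac{\log(2MN^2)}{j}\Big\}.$$
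For a *nonnegative* function $v$ we estimate $\langle v,g\rangle$ by
$$\widehat Q(v)=\min_{\emptyset\ne J\subset\{1,\dots,M\}}\Big\{\frac1{|J|}\sum_{m\in J}\langle v,I_m\rangle+\operatorname{pen}(|J|)\Big\}. \tag{2.1}$$
The minimum is found by sorting. The idea is that every $J$, clean or not, supplies an upper confidence bound, and that the bound supplied by $G$ is accurate.

We estimate $\Gamma_{jl}=\|h_j-g\|^2-\|h_l-g\|^2$ by
$$\widehat\Gamma_{jl}=\|h_j\|^2-\|h_l\|^2-2\widehat Q\big((h_j-h_l)_+\big)+2\widehat Q\big((h_l-h_j)_+\big),$$
truncated to $[-B^2,B^2]$. For $\lambda$ in the simplex let $h_\lambda=\sum_j\lambda_jh_j$ and $\mathcal V(\lambda)=\sum_j\lambda_j\|h_j-h_\lambda\|^2$. The *aggregate* is $h_{\widehat\lambda}$, where $\widehat\lambda$ is the minimizer of least Euclidean norm of $\max_lF(\lambda,l)$, with
$$F(\lambda,l)=\sum_j\lambda_j\widehat\Gamma_{jl}+\tfrac14\big\{\|h_\lambda-h_l\|^2-\mathcal V(\lambda)\big\}. \tag{2.2}$$
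This is a convex program, because $\mathcal V$ is concave. It combines pairwise comparisons, as in Birgé (2006), with the variance correction of Dai, Rigollet and Zhang (2012).

Now take any $L$ rules, each of which maps a set of recordings to a spectral estimate. Truncating their values to $[1/B,B]$ can only reduce the loss, so we assume this has been done. Fix $1\le n\le T/5$.

1. For each rule $l$ and each nonempty $J$, apply the rule to the first $T_0=T-4n$ values of the recordings in $J$. Call the result $\widehat g_{l,J}$.
2. For each $k=1,\dots,M$, let $\widetilde g_k$ be the aggregate of $\{\widehat g_{l,J}:l\le L,\ |J|=k\}$ on the block $\{T-3n+1,\dots,T-2n\}$.
3. Let $\widehat g$ be the aggregate of $\widetilde g_1,\dots,\widetilde g_M$ on the block $\{T-n+1,\dots,T\}$.

### 2.2. The price of aggregation

**Theorem 2.1.** *There is an absolute constant $C$ such that, for arbitrary rules and every $1\le K\le M$,*
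$$E_K\|\widehat g-g\|^2\le E_K\min_{l\le L}\|\widehat g_{l,G}-g\|^2+CB^2\Big\{\frac{\log(eM/K)}{n}+\frac{\log L}{Kn}+\beta_n\Big\}.$$

The theorem follows from a bound for a single aggregation step, which is proved in the Appendix.

**Proposition 2.2.** *Suppose that $h_1,\dots,h_N$ are functions of the recordings up to time $p$, and that the validation block is $\{p+n+1,\dots,p+2n\}$. There is a random variable $Z\ge0$ with $EZ\le1/M$ such that, whenever $\kappa=|G|\ge1$,*
$$\|h_{\widehat\lambda}-g\|^2\le\min_l\|h_l-g\|^2+CB^2\Big\{\frac{\ell(\kappa)+\kappa^{-1}\log N+Z}{n}+\beta_n\Big\}.$$

*Proof of Theorem 2.1.* Apply the proposition to all $M+1$ aggregations. The corresponding variables $Z$ have a sum of expectation at most $2$. In Step 2 with $k=\kappa$ we have $\log N\le\log L+\kappa\ell(\kappa)$. In Step 3 we have $\log N=\log M\le\kappa\ell(\kappa)$. Compare $\widehat g$ with $\widetilde g_\kappa$, and $\widetilde g_\kappa$ with $\widehat g_{l,G}$. Since $\ell$ is decreasing, taking $E_K$ completes the proof. ■

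*Remark 1.* No smoothness is assumed in Theorem 2.1. If $\beta_n=O(1/n)$ and the oracle risk is of larger order than $\{\ell(K)+K^{-1}\log L\}/T$, we may take $n=o(T)$ and keep the remainder negligible. The aggregate then reproduces even the asymptotic constant of an oracle that knows $G$ and uses $(1-o(1))T$ values of each clean recording.

### 2.3. Rates of convergence

For $\alpha,A>0$, let $\mathcal G_\alpha$ be the set of spectra with $1/B\le g\le B$ and
$$\sum_{|k|\ge d}\gamma(k)^2\le A^2d^{-2\alpha}\quad\text{for all integers }d\ge1.$$
The last condition defines a ball of the periodic generalized Lipschitz space $Lip^*(\alpha,2)$. Summation over dyadic ranges of $k$ gives $\beta_n\le C(n^{-2\alpha}+n^{-1})$ on $\mathcal G_\alpha$. In statements about this class, $c$ and $C$ may depend on $\alpha,A,B$, but not on $T,M,K$.

Let $\Pi_d$ be the orthogonal projection onto step functions on $d$ equal frequency bands, and let $[y]$ denote truncation of $y$ to $[1/B,B]$. Let $R_dy$ be the real trigonometric polynomial $p$ of degree less than $d/2$ that minimizes $\|\Pi_dp-y\|$, and put
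$$\mathcal R_d(y)=\Pi_T\big[R_d[y]\big].$$
Take $n=\lfloor T/5\rfloor$. Let $Y_m$ be the image under $\Pi_d$ of the periodogram of the first $T_0$ values of $X^{(m)}$, and let $\overline Y_J$ be the average of the $Y_m$ over $J$. We use the $T$ rules
$$\widehat g_{d,J}=\mathcal R_d(\overline Y_J),\qquad d=1,\dots,T.$$
The resulting $\widehat g$ depends on none of $\alpha$, $A$ and $K$. Define
$$\psi=(KT)^{-2\alpha/(2\alpha+1)}+T^{-2\alpha}+\min\Big\{1,\frac{\log(eM/K)}T\Big\}.$$
Suprema below are over $g\in\mathcal G_\alpha$ and all artifact mechanisms allowed in (1.1).

**Theorem 2.3.** *Let $\alpha>0$.*

*(a) For all $1\le K\le M$, $\ \sup E_K\|\widehat g-g\|^2\le C\psi$.*

*(b) For all $1\le K\le M/2$ and every estimator $\widetilde g$, $\ \sup E_K\|\widetilde g-g\|^2\ge c\psi$.*

*(c) Let $K\le M/64$ and $\log M\le T$. Even for constant spectra, nonrandom $G$ and Gaussian white noise artifacts, every estimator has maximal risk at least*
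$$c\,\frac{\log^4(M/K)}{T\log^3M}.$$
*If also $K\le M^{1-\delta}$ for some $\delta>0$, then (b) holds with $G$ restricted to be nonrandom and with $c$ depending on $\delta$.*

*Remark 2.* One clean recording, hidden among $\exp(T^{1/(2\alpha+1)})$ contaminated ones, yields the classical rate $T^{-2\alpha/(2\alpha+1)}$. More generally, for $\alpha\ge1/2$ and $K\le M/2$, the pooled rate $(KT)^{-2\alpha/(2\alpha+1)}$ is attainable as $T\to\infty$ exactly when $K\log(eM/K)=O\{(KT)^{1/(2\alpha+1)}\}$.

*Remark 3.* For constant spectra and nonrandom $G$, the pooled sample variance of the clean recordings has risk $O(1/(KT))$. Part (c) therefore shows that the term $\log(eM/K)/n$ of Theorem 2.1 cannot be improved in order when $n\asymp T$ and $K\le M^{1-\delta}$.

*Remark 4.* The logarithm is bi-Lipschitz on $[1/B,B]$. All the rates in this article therefore hold for the log spectrum as well.

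## 3. Estimation in polynomial time

Step 1 visits all subsets of the recordings. We now replace it by a short list of candidates. Running times are counted in the real arithmetic model, with elementary functions, uniform and Gaussian draws, and symmetric eigendecompositions available at polynomial cost. Estimates are returned as step functions.

### 3.1. Two fast constructions

Fix $d\le T$.

*Screening.* Let $u_0=1$, and for $1\le i\le d$ let $u_i$ be $d$ times the indicator of the $i$-th band. Give recording $m$ the score
$$\max_{0\le i\le d}\ \frac{\langle u_i,Y_m\rangle-\min_{m'}\langle u_i,Y_{m'}\rangle}{\|u_i\|}.$$
The score is large if the total power, or the power in some band, is far above the ensemble minimum. For each $k\le M$, output the average of the $Y_m$ with the $k$ lowest scores.

*Filtering.* This is a variant of the subspace filter of Diakonikolas, Kane, Kongsgaard, Li and Tian (2021). For each $r=1,\dots,8M$, start with weights $w_m=1$ and repeat the following while some weight is positive.

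- Compute the weighted mean $\bar y$ and $\Omega=\sum_mw_m(Y_m-\bar y)^{\otimes2}$. Let $\lambda_r$ be the $r$-th largest eigenvalue of $\Omega$, and let $P$ project onto $r$ leading eigenvectors. If $r>d$, put $\lambda_r=0$ and $P=\mathrm{Id}$.
- Output the $M$ points $\bar y+P(Y_m-\bar y)$. Stop if $\lambda_r=0$.
- Put $\tau_m=\|\Omega^{-1/2}P(Y_m-\bar y)\|^2$ and $\tau_*=\max_{w_m>0}\tau_m$. Replace each $w_m$ by $w_m(1-\tau_m/\tau_*)$.

Each round sets a weight to zero, so there are at most $M$ rounds.

Apply $\mathcal R_d$ to every output of both constructions, for all $d\le T$. This gives at most $9M^3T$ candidates, and we repeat one of them if necessary to have exactly this number. Let $\widehat g^{\,*}$ be their aggregate on the block of Step 2, with (2.2) solved to accuracy $1/T$. All the integrals involved are explicit, and the objective is convex and $O(B^2)$-Lipschitz in $\ell_1$. Hence $\widehat g^{\,*}$ is computable in time polynomial in $M$ and $T$.

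**Theorem 3.1.**

*(a) For every $\alpha>0$ and $\rho>0$, if $K\ge\rho M$ then $\ \sup E_K\|\widehat g^{\,*}-g\|^2\le C_\rho\,\psi$.*

*(b) For $\alpha\ge1/4$ and all $1\le K\le M$,*
$$\sup E_K\|\widehat g^{\,*}-g\|^2\le C\Big\{(KT)^{-2\alpha/(2\alpha+1)}+\Big(\frac{\log(MT)}T\Big)^{4\alpha/(4\alpha+1)}\Big\}.$$

### 3.2. A computational barrier

The exponent $4\alpha/(4\alpha+1)$ is the one familiar from nonparametric testing with a single signal; see Ingster and Suslina (2003). We show that it is unavoidable under the following form of a conjecture of Brennan and Bresler (2020, Conjecture 2.3), read in the model of computation above.

**Conjecture (BPC).** *Let $M$ and $d$ tend to infinity, each bounded by a polynomial in the other, and let $K=o(\sqrt M)$ and $k=o(\sqrt d)$. No randomized polynomial time test distinguishes, with vanishing error, an $M\times d$ matrix of independent fair bits from such a matrix in which a uniformly random $K\times k$ submatrix has been set to one.*

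**Theorem 3.2.** *Assume BPC. Let $\alpha>1/4$ and $\epsilon>0$. Let $T$ and $M$ tend to infinity, each bounded by a polynomial in the other, and let $K=o(\sqrt M)$. No randomized polynomial time estimator $\widetilde g$ satisfies*
$$\sup E_K\|\widetilde g-g\|^2=O\big(T^{-4\alpha/(4\alpha+1)-\epsilon}\big).$$
*This holds even when $G$ is nonrandom and the artifacts are independent stationary Gaussian processes.*

*Remark 5.* In this regime, and under BPC, Theorems 2.3, 3.1 and 3.2 determine the best polynomial time exponent. It is that of $(KT)^{-2\alpha/(2\alpha+1)}+T^{-4\alpha/(4\alpha+1)}$. Additional clean recordings stop helping fast procedures at $K\approx T^{1/(4\alpha+1)}$. For $\alpha\ge1/2$, they continue to help unrestricted procedures until $K\approx T^{1/(2\alpha)}$.

## 4. Conclusion

Additive artifacts are far less harmful than arbitrary contamination. They do not destroy identifiability, however many recordings they affect, and ignorance of the clean set adds a term of order $\log(eM/K)/T$ to the risk. We have obtained the adaptive minimax rate over the whole range $K\le M/2$. It is reached in polynomial time for any fixed clean fraction, and we have found the conditional polynomial time exponent for $K=o(\sqrt M)$.

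Two cases are not settled. We do not determine the polynomial time rate throughout the range $\sqrt M\le K=o(M)$. If $G$ is required to be nonrandom and $K=M^{1-o(1)}$, our upper and lower bounds may differ by a power of $\log M$. The results also rely on Gaussian signals and a known bound $B$.

## Appendix

Let $\Sigma_n(v)$ be the $n\times n$ matrix with entries $\int_0^1v(\nu)\cos\{2\pi(s-s')\nu\}\,d\nu$. The map $v\mapsto\Sigma_n(v)$ is linear and preserves positivity, and
$$\Sigma_n(1)=\mathrm{Id},\qquad \|\Sigma_n(v)\|_F^2\le n\|v\|^2,\qquad \langle v,I_x\rangle=x^\top\Sigma_n(v)x/n.$$

**Lemma A.1.** *Let $\xi\sim N(0,\Omega)$ in $\mathbb R^n$ with $\Omega\preceq B\,\mathrm{Id}$, and let $t=n/(32B^2)$. If $|v|\le B$, then*
$$E\exp\{t\langle v,I_\xi-EI_\xi\rangle\}\le\exp(t\|v\|^2/16). \tag{A.1}$$
*If $0\le v\le B$ and $w\in\mathbb R^n$, then*
$$Ee^{-t\langle v,I_{\xi+w}\rangle}\le Ee^{-t\langle v,I_\xi\rangle},\qquad Ee^{t\langle v,I_{\xi+w}\rangle}\le e^{|w|^2/(16B)}Ee^{t\langle v,I_\xi\rangle}. \tag{A.2}$$

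*Proof.* Put $D=t\Sigma_n(v)/n$, which has operator norm at most $1/(32B)$. The eigenvalues $x_j$ of $\Omega^{1/2}D\Omega^{1/2}$ satisfy $|x_j|\le1/32$ and $\sum x_j^2\le t\|v\|^2/32$. Since $-\frac12\log(1-2x)-x\le2x^2$ for $|x|\le1/4$, (A.1) follows. If $v\ge0$, put $H=D^{1/2}\Omega D^{1/2}$. Completing the square gives
$$Ee^{\pm(\xi+w)^\top D(\xi+w)}=Ee^{\pm\xi^\top D\xi}\cdot\exp\{\pm w^\top D^{1/2}(\mathrm{Id}\mp2H)^{-1}D^{1/2}w\},$$
which implies (A.2). ■

### Proof of Proposition 2.2

*One recording.* Write the restriction of $S^{(m)}$ to the validation block as $U_m+V_m$, where $V_m$ is its conditional expectation given the first $p$ values of $S^{(m)}$. Then $U_m$ is independent of those values, and both $U_m$ and $V_m$ have covariance at most $B\,\mathrm{Id}$.

The cross-covariance matrix of the block and the past involves only lags larger than $n$, so its squared Frobenius norm is at most $n\beta_n$. As $\Sigma_p(g)\succeq B^{-1}\mathrm{Id}$, we get $E|V_m|^2\le Bn\beta_n$. Using $-\frac12\log(1-2x)\le2x$ on $[0,1/4]$, we obtain
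$$E\exp\{|V_m|^2/(16B)\}\le\exp(n\beta_n/8)=\exp(4B^2t\beta_n). \tag{A.3}$$
For $0\le v\le B$ we also have
$$0\le\langle v,g_n-EI_{U_m}\rangle\le B^2\beta_n,\qquad|\langle v,g_n-g\rangle|\le\|v\|^2/16+4\beta_n.$$
Put $\Delta(v)=\|v\|^2/8+8B^2\beta_n$. For every fixed $w$, Lemma A.1 now gives
$$\begin{aligned}E\exp\{t(\langle v,g-I_{U_m+w}\rangle-\Delta(v))\}&\le1,\\ E\exp\{t(\langle v,I_{U_m+w}-g\rangle-\Delta(v))\}&\le\exp\{|w|^2/(16B)-4B^2t\beta_n\}.\end{aligned} \tag{A.4}$$

*A set of recordings.* Let $v=(h_j-h_l)_+$ for fixed $j,l$. For a fixed nonempty $J$ define
$$\Phi^-_{J,v}=\exp\Big\{t\sum_{m\in J}\big(\langle v,g-I_m\rangle-\Delta(v)\big)\Big\},\qquad \Phi^+_{J,v}=\exp\Big\{t\sum_{m\in J}\big(\langle v,I_{U_m+V_m}-g\rangle-\Delta(v)\big)\Big\}.$$
We claim that $E\Phi^\pm_{J,v}\le2^{|J|}$. The only difficulty is that $b_m$, and hence $v$, may depend on $U_m$. Bound $\Phi^\pm_{J,v}$ by the sum, over $b'\in\{0,1\}^J$, of the same expression with $(b_m)_{m\in J}$ replaced by $b'$, both in $v$ and in $I_m$.

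In each summand, condition on $W$, on the first $p$ values of all signals, and on $(S^{(m)},b_m)_{m\notin J}$. Then $v$ and the shifts $V_m$ and $V_m+b'_mW^{(m)}$ are fixed. By the two assumptions on (1.1), the $U_m$, $m\in J$, remain independent with their original laws. By (A.4), followed by (A.3) in the case of $\Phi^+$, each summand has expectation at most one. This proves the claim.

*All sets.* Summing over the $N^2$ functions $v$, put
$$Z=\frac1{2MN^2}\sum_v\sum_{J\neq\emptyset}\Big(\frac{4eM}{|J|}\Big)^{-|J|}(\Phi^-_{J,v}+\Phi^+_{J,v}).$$
Since $\binom Mj\le(eM/j)^j$, we have $EZ\le1/M$. Since $\log Z\le Z$, we have
$$\log\Phi^\pm_{J,v}\le t|J|\operatorname{pen}(|J|)+Z\quad\text{for all }J,v.$$
The bound on $\Phi^-$, used for every $J$, gives $\widehat Q(v)\ge\langle v,g\rangle-\Delta(v)-Z/t$. The bound on $\Phi^+$, used for $J=G$, gives $\widehat Q(v)\le\langle v,g\rangle+\Delta(v)+2\operatorname{pen}(\kappa)+Z/t$. Truncation does not increase the error, because $|\Gamma_{jl}|\le B^2$. Therefore
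$$|\widehat\Gamma_{jl}-\Gamma_{jl}|\le\tfrac14\|h_j-h_l\|^2+\varepsilon,\qquad\varepsilon=32B^2\beta_n+8\operatorname{pen}(\kappa)+4Z/t.$$

*The aggregate.* The function $\sum_l\mu_lF(\lambda,l)$ is convex in $\lambda$ and linear in $\mu$. It vanishes at $\lambda=\mu$, because $\widehat\Gamma$ is antisymmetric. By the minimax theorem, $\max_lF(\widehat\lambda,l)\le0$. For every function $u$ we have $\sum_j\lambda_j\|h_j-u\|^2=\|h_\lambda-u\|^2+\mathcal V(\lambda)$. Hence, for every $l$,
$$\begin{aligned}\|h_{\widehat\lambda}-g\|^2-\|h_l-g\|^2&=\sum_j\widehat\lambda_j\Gamma_{jl}-\mathcal V(\widehat\lambda)\\&\le\sum_j\widehat\lambda_j\widehat\Gamma_{jl}+\tfrac14\|h_{\widehat\lambda}-h_l\|^2-\tfrac34\mathcal V(\widehat\lambda)+\varepsilon\\&\le F(\widehat\lambda,l)+\varepsilon\le\varepsilon.\end{aligned}$$
The proposition follows from $\log M\le\kappa\ell(\kappa)$. If the program is solved only to accuracy $1/T$, the same argument adds $1/T$ to the bound. ■

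### Proof of Theorem 2.3(a)

Define $Y_m^\circ$ like $Y_m$, with $S^{(m)}$ in place of $X^{(m)}$. Its mean $\theta=\Pi_dg_{T_0}$ has values in $[1/B,B]$.

**Lemma A.2.** *For $g\in\mathcal G_\alpha$, $d\le T$ and every step function $y$ on the $d$ bands,*
$$\|\mathcal R_d(y)-g\|^2\le C\{\|[y]-\theta\|^2+d^{-2\alpha}+T^{-1}\}. \tag{A.5}$$
*Moreover,*
$$E\max_{|J|\ge K}\big\|[\overline Y^\circ_J]-\theta\big\|^2\le C\Big\{\frac d{KT}+\frac{\ell(K)}T\Big\}. \tag{A.6}$$

*Proof.* For $|k|<d/2$ the functions $\Pi_de^{2\pi ik\nu}$ are orthogonal. Their norms equal $|\sin(\pi k/d)/(\pi k/d)|\ge2/\pi$. Thus $R_d$ is linear, has norm at most $\pi/2$, and satisfies $R_d\Pi_dp=p$ for polynomials of degree less than $d/2$. Taking for $p$ the partial Fourier sum of $g$ gives
$$\|R_d[y]-g\|\le\tfrac\pi2\|[y]-\Pi_dg\|+Cd^{-\alpha}.$$
Also $\|\theta-\Pi_dg\|^2\le\beta_{T_0}$, and
$$\|g-\Pi_Tg\|^2\le\sup_{|x|\le1/T}\|g(\cdot+x)-g\|^2\le4\pi^2\beta_T.$$
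As truncation and $\Pi_T$ are contractions, (A.5) follows.

For (A.6), put $t_0=T_0/(32B^2)$ and $s^2=4d/(Kt_0)$. Let $v$ range over step functions with values $sz_1,\dots,sz_d\in[-B,B]$, $z_i\in\mathbb Z$, and set
$$\Psi=2^{-d}\sum_{|J|\ge K}\Big(\frac{2eM}{|J|}\Big)^{-|J|}\sum_v\exp\Big\{|J|t_0\Big(\langle v,\overline Y_J^\circ-\theta\rangle-\frac{\|v\|^2}2\Big)\Big\}.$$
By (A.1), each exponential has mean at most $\exp(-Kt_0\|v\|^2/4)=\exp(-\sum z_i^2)$. Since $\sum_{z\in\mathbb Z}e^{-z^2}<2$, we get $E\Psi\le1$.

Given $J$, obtain $v$ by rounding $[\overline Y^\circ_J]-\theta$ towards zero to multiples of $s$. Then $\langle v,\overline Y_J^\circ-\theta\rangle\ge\|v\|^2$, and so
$$|J|t_0\|v\|^2/2\le|J|\log(2eM/|J|)+d+\Psi.$$
Finally, $\|[\overline Y^\circ_J]-\theta\|\le\|v\|+s$. ■

We have $\overline Y_G=\overline Y_G^\circ$. Apply Theorem 2.1 and Lemma A.2 with
$$d=\min\{T,\lceil(KT)^{1/(2\alpha+1)}\rceil\}, \tag{A.7}$$
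and note that $\log T\le C(KT)^{1/(2\alpha+1)}$. This proves (a) when $\ell(K)\le T$. Otherwise it suffices that the loss is at most $B^2$. ■

### Proof of Theorem 2.3(b)

Let $\phi(x)=\{4x(1-x)\}^{\lceil\alpha\rceil+1}$ on $[0,1]$, and let $\phi=0$ elsewhere. For $i\le d$, put $\phi_i(\nu)=\phi(2d|\nu|-i+1)$ on $[-1/2,1/2]$ and extend it periodically. For $\omega\in\{0,1\}^d$ define
$$g_\omega=1-\mu\sum_i\omega_i\phi_i,\qquad\text{so that}\quad\|g_\omega-1\|^2=\|\phi\|^2\mu^2\sum_i\omega_i/d.$$
The auto-covariances satisfy $\sum_k|k|^{2\alpha}\gamma(k)^2\le Cd^{2\alpha}\|g_\omega-1\|^2$. This follows by differentiation for the exponent $\lceil\alpha\rceil$, and then by Hölder's inequality for $\alpha$. Consequently
$$g_\omega\in\mathcal G_\alpha\quad\text{if }0\le\mu\le1-1/B\text{ and }\|g_\omega-1\|^2\le cd^{-2\alpha}. \tag{A.8}$$

*First term.* Take $d=\lceil(KT)^{1/(2\alpha+1)}\rceil$, $\mu=c_0d^{-\alpha}$ and $G=\{1,\dots,K\}$. Give the other recordings independent Gaussian artifacts with spectrum $1-g_\omega$. These recordings are then standard white noise, whatever $\omega$ is. If $\omega$ and $\omega'$ differ in one coordinate, the Kullback divergence between the laws of the data is at most
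$$CK\|\Sigma_T(g_\omega-g_{\omega'})\|_F^2\le CKT\mu^2/d\le Cc_0^2.$$
For small $c_0$, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives the lower bound $c\mu^2$.

*Second term.* The spectra $1$ and $1+c_0T^{-\alpha}\cos(2\pi T\nu)$ belong to $\mathcal G_\alpha$ and give the same law to $T$ consecutive observations.

*Third term.* Let $p_s$ be the density of $N(0,(1+s)\mathrm{Id}_T)$. Put $a=\log(M/K)$ and $s=c_0\min(1,a/T)^{1/2}$, with $c_0=\min(1,B-1)$. The Kullback divergence of $p_s$ from $p_0$ is at most $Ts^2/4\le a/4$. The Pinsker and Bretagnolle–Huber inequalities give
$$\int\min(p_0,p_s)\ge\max\{1-\sqrt{a/8},\ \tfrac12e^{-a/4}\}\ge K/M.$$
For the last step, use the first expression and $K\le M/2$ if $a\le2$, and the second if $a>2$.

Under $g=1+x$, $x\in\{0,s\}$, let $b_m=0$ with conditional probability $\min(p_0,p_s)/p_x$, evaluated at $S^{(m)}$. Such selection mechanisms are familiar from the theory of missing data; see Ma, Verchand, Berrett, Wang and Samworth (2024). Let the waveforms be independent $N(0,R^2\mathrm{Id})$ vectors.

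On $\{b_m=0\}$, the recording has the same subdensity under both hypotheses. On $\{b_m=1\}$, its subdensities are convolutions of $N(0,R^2\mathrm{Id})$ with two fixed measures of equal mass. The two laws of $(X^{(m)},b_m)_{m\le M}$ therefore merge in total variation as $R\to\infty$. Furthermore $P(|G|\ge K)\ge1/2$, since $K$ is a median of the binomial law with parameters $M$ and $K/M$. The two risks of any estimator thus sum to at least $(s^2/2)(1/2-o(1))$. ■

### Proof of Theorem 2.3(c)

We adapt the moment matching of Carpentier et al. (2021) to Gaussian scale mixtures. Keep $a$ and $p_s$ as above, and put
$$q=\lceil2\log M\rceil,\qquad\eta=a^2/(8q^2),\qquad h^2=c_0q/T.$$
Since $q\le3T$, a small $c_0$ makes $h$ as small as needed.

Let $c_i'$ be the Lagrange coefficients that evaluate a polynomial of degree $q$ at $-1-\eta$ from its values at $x_i=\cos(i\pi/q)$, $0\le i\le q$. They alternate in sign, as do the values $\pm1$ of the Chebyshev polynomial at these nodes. Hence
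$$\Lambda=\sum_i|c'_i|=\cosh\{q\operatorname{arcosh}(1+\eta)\}\le e^{q\sqrt{2\eta}}=e^{a/2}.$$
The signed measure $\sigma=(\delta_{-h(1+\eta)}-\sum_ic'_i\delta_{hx_i})/(1+\Lambda)$ annihilates polynomials of degree at most $q$. Its positive and negative parts $\sigma_\pm$ have mass $1/2$. Let
$$\pi_\pm=\sigma_\pm+\tfrac14\delta_0+\tfrac14\delta_{-h},\qquad p_\pm=\int p_s\,d\pi_\pm(s).$$
The leftmost atoms of $\pi_+$ and $\pi_-$ are $s_+=-h(1+\eta)$ and $s_-=-h$. Each has mass at least $4K/M$, because $e^{a/2}\ge8$.

Under hypothesis $\pm$, take $g=1+s_\pm$ and draw $s_1,\dots,s_M$ independently from $\pi_\pm$. Add white noise of variance $s_m-s_\pm$ to signal $m$, which is clean if this variance is zero. By Chebyshev's inequality, $P(|G|<K)\le4K/(3K+1)^2\le1/4$.

The recordings are independent with density $p_\pm$. We have $\int p_sp_{s'}/p_0=(1-ss')^{-T/2}=\sum_ja_j(ss')^j$ with $a_j\ge0$, and $p_-\ge p_0/4$. Since $\sigma$ is supported in $[-2h,2h]$,
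$$\chi^2(p_+,p_-)\le4\sum_{j>q}a_j(4h^2)^j\le4^{-q}(1-16h^2)^{-T/2}\le4^{-q}e^{16c_0q}\le M^{-2}.$$
The two laws of the data are therefore within total variation $1/8$. For any test, the two probabilities of making an error while $|G|\ge K$ sum to at least $3/8$. So one of the two risks is at least $c(h\eta)^2=c'a^4/(Tq^3)$.

Conditioning on $s_1,\dots,s_M$ makes $G$ nonrandom, which proves the first assertion. The second follows because the first two terms in (b) were obtained with nonrandom $G$. ■

### Proof of Theorem 3.1

By Proposition 2.2, the aggregation step adds at most $C\{\ell(K)/T+\log T/(KT)+T^{-2\alpha}\}$ to the risk. The loss is also at most $B^2$. In each part it therefore suffices to exhibit one good candidate.

*(a)* We first prove a deterministic property of the filter. Suppose that $|H|\ge4M/r$ and $\sum_{m\in H}(Y_m-\theta)^{\otimes2}\preceq\Lambda\,\mathrm{Id}$. We claim that some output $y$ satisfies
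$$\|y-\theta\|^2\le Cr\Lambda/|H|. \tag{A.9}$$
Let $w(H)$ and $\bar y_H$ be the current weight and weighted mean of $H$. Then
$$w(H)(\bar y_H-\bar y)^{\otimes2}\preceq\Omega,\qquad\sum_{m\in H}w_m(Y_m-\bar y_H)^{\otimes2}+w(H)(\bar y_H-\theta)^{\otimes2}\preceq\Lambda\,\mathrm{Id}.$$
In a round with $\lambda_r>r\Lambda$, these relations give $\sum_Hw_m\tau_m\le1+r\Lambda/\lambda_r\le2$, whereas $\sum_mw_m\tau_m=r$. Thus $H$ bears at most a fraction $2/r$ of the weight removed. As long as all rounds have been of this kind, $w(H)\ge|H|-2M/r\ge|H|/2$.

The filter must therefore reach a first round with $\lambda_r\le r\Lambda$, and in that round $w(H)\ge|H|/2$. The same relations then give
$$\|(\mathrm{Id}-P)(\bar y_H-\bar y)\|^2\le2r\Lambda/|H|,\qquad\|\bar y_H-\theta\|^2\le2\Lambda/|H|.$$
Also, some $m\in H$ has $\|P(Y_m-\theta)\|^2\le r\Lambda/|H|$. The corresponding output differs from $\theta$ by $(\mathrm{Id}-P)(\bar y-\theta)+P(Y_m-\theta)$. This proves (A.9).

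We next construct $H$. The vectors $Z_m=Y_m^\circ-\theta$ are independent, centered and $d$-dimensional, with covariance at most $(2B^2/T_0)\mathrm{Id}$. Let $D=\sup_{\|v\|\le1}\sum_{m=1}^M|\langle v,Z_m\rangle|$. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give
$$ED^2\le C(M^2+Md)/T.$$
The Pietsch factorization (Tropp, 2009, Theorem 2.2) writes a real matrix with $\ell_\infty\to\ell_2$ norm $D$ as $Q\operatorname{diag}(x)$, where $\sum x_m^2=1$ and $\|Q\|_{\rm op}^2\le\pi D^2/2$. Apply it to the matrix with columns $Z_m$, and let $H=\{m\in G:x_m^2\le2/K\}$. On $\{|G|\ge K\}$ we have $|H|\ge K/2$, and the hypothesis of (A.9) holds with $\Lambda=\pi D^2/K$ and $r=\lceil8M/K\rceil$.

For $K\ge\rho M$, the best output thus satisfies $E_K\|y-\theta\|^2\le C_\rho(1+d/K)/T$. Now use (A.5) with $d$ as in (A.7).

*(b)* Put $x=\log(MT)$. We may assume $x\le T$. Let
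$$d=\big\lfloor\min\{(KT)^{1/(2\alpha+1)},(T/x)^{2/(4\alpha+1)}\}\big\rfloor,\qquad s_i=\|u_i\|\sqrt{x/T}.$$
As $\alpha\ge1/4$, we have $d\le T/x$ and $s_i\le1$. Expanding the periodogram gives $Y_m=Y_m^\circ+b_m(a_m+c_m)$, where $a_m\ge0$ comes from $W^{(m)}$ alone and $c_m$ is the cross term. Given $W$, the variable $\langle u_i,c_m\rangle$ is centered Gaussian, with variance at most $4B\|u_i\|_\infty\langle u_i,a_m\rangle/T_0$. Note that $\|u_i\|_\infty=\|u_i\|^2$.

Apply the Gaussian tail bound to these variables, and apply (A.1) with $v=\pm s_iu_i/\|u_i\|^2$. A union bound shows that, with probability at least $1-1/T$, for all $m$ and $0\le i\le d$,
$$|\langle u_i,Y_m^\circ-\theta\rangle|\le Cs_i,\qquad|\langle u_i,c_m\rangle|\le Cs_i\langle u_i,a_m\rangle^{1/2}.$$
Work on this event, and suppose that $|G|\ge K$. Since $s_i^2\le s_i$, every recording satisfies
$$\langle u_i,Y_m-\theta\rangle\ge\tfrac12b_m\langle u_i,a_m\rangle-Cs_i.$$
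Hence every clean recording has score at most $Cs_0$. So does every member of the set $J$ of the $K$ lowest scores. Comparison with a clean recording now gives $b_m\langle u_i,a_m\rangle\le Cs_i$ for all $m\in J$ and all $i$. Therefore, for $m\in J$,
$$\|b_ma_m\|^2\le\|b_ma_m\|_\infty\int b_ma_m\le Cs_1s_0,\qquad\|b_mc_m\|^2\le Cs_1^2\int b_ma_m\le Cs_1s_0.$$
It follows that $\|\overline Y_J-\overline Y_J^\circ\|^2\le C\sqrt d\,x/T$. The exceptional event contributes at most $B^2/T$ to the risk. By Lemma A.2, the risk of $\mathcal R_d(\overline Y_J)$ is at most
$$C\{d^{-2\alpha}+d/(KT)+\sqrt d\,x/T\},$$
which is the stated bound. ■

### Proof of Theorem 3.2

We turn each row of a binary matrix into a recording, with one column for each frequency band. The conversion of bits into continuous variables uses rejection kernels, as in Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018).

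Fix $0<\eta<\min\{\epsilon/2,1/(4\alpha+1)\}$, and put
$$d=\lfloor T^{2/(4\alpha+1)}\rfloor,\qquad k=\lfloor T^{-\eta}\sqrt d\rfloor,\qquad\mu^2=T^{-\eta}d/T.$$
If $\omega$ has $k$ ones, then
$$\delta_T^2:=\|g_\omega-1\|^2\asymp T^{-4\alpha/(4\alpha+1)-2\eta},$$
and $g_\omega\in\mathcal G_\alpha$ for large $T$ by (A.8). Put $D_i=\Sigma_T(\phi_i)$ and $C_i=\frac12(D_i+d^{-1}\mathrm{Id})$. Let $f_{0i}$ and $f_{1i}$ be the densities of $N(0,C_i)$ and $N(0,C_i-\mu D_i)$.

*The two densities are close.* Write $D_i=\int\phi_i(\nu)e_\nu e_\nu^*\,d\nu$, where $e_\nu=(e^{2\pi i\nu s})_{s\le T}$. The support of $\phi_i$ consists of two intervals of length $1/(2d)$. On each of them, expand $e_\nu$ in a Taylor series with $r=\lceil2\pi eT/d\rceil$ terms. The remainder has Euclidean norm at most $\sqrt T(\pi T/d)^r/r!\le\sqrt T\,2^{-r}$.

Thus the trace of $D_i$ on the orthogonal complement of some subspace of dimension at most $2r$ is at most $T4^{-r}/d$. Since $\alpha>1/4$, the ratio $T/d$ grows like a positive power of $T$. The eigenvalues $\lambda_j$ of $D_i$ therefore satisfy
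$$\sum_j\min(1,d\lambda_j)\le2r+T4^{-r}\le CT/d.$$
The eigenvalues of $\mu C_i^{-1/2}D_iC_i^{-1/2}$ are $x_j=2\mu\lambda_j/(\lambda_j+1/d)$, so $\sum_jx_j^2\le CT^{-\eta}$. Under $f_{1i}$, with independent standard Gaussian $\zeta_j$,
$$\log\frac{f_{1i}}{f_{0i}}=-\frac12\sum_j\{\log(1-x_j)+x_j\zeta_j^2\}\le\frac12\sum_jx_j^2+\frac12\sum_jx_j(1-\zeta_j^2).$$
Since $Ee^{u(1-\zeta_j^2)}\le e^{u^2}$ for $u\ge0$, Chernoff's bound gives
$$\int(f_{1i}-2f_{0i})_+\le\exp(-cT^\eta). \tag{A.10}$$

*The reduction.* If entry $(m,i)$ equals one, draw $\xi_{mi}$ from $f_{1i}$. If it equals zero, propose from $f_{0i}$ and accept with probability $(1-f_{1i}/(2f_{0i}))_+$. Make at most $T$ proposals, and return zero if all are rejected. Each proposal succeeds with probability at least $1/2$, and an accepted value has density proportional to $(2f_{0i}-f_{1i})_+$. By (A.10), a fair bit is mapped to within total variation $\exp(-cT^\eta)+2^{-T}$ of $f_{0i}$.

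Draw independently $\xi_{m0}\sim N(0,\frac12\Sigma_T(1-\sum_i\phi_i))$, and put $X^{(m)}=\sum_{i=0}^d\xi_{mi}$. All this takes polynomial time. Condition on the position of the planted submatrix, if there is one, and let $\omega$ indicate its columns. Up to a total variation error $Md\{\exp(-cT^\eta)+2^{-T}\}=o(1)$, the $X^{(m)}$ are independent centered Gaussian vectors. Planted rows have covariance $\Sigma_T(g_\omega)$, and all other rows have covariance $\mathrm{Id}$.

Without a planted submatrix, this is model (1.1) with $g=1$ and no artifacts. With one, it is model (1.1) with $g=g_\omega$: the $K$ planted rows are clean, and the others contain independent stationary Gaussian artifacts with spectrum $1-g_\omega\ge0$.

An estimator as in the statement has risk $o(\delta_T^2)$ in both cases. By Markov's inequality, the test that rejects when $\|\widetilde g-1\|>\delta_T/2$ has vanishing error. Since $K=o(\sqrt M)$ and $k=o(\sqrt d)$, this contradicts BPC. ■
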